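# On the number of correlations needed to select interacting features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive methods search for interactions by ranking products of features according to their correlation with a response. The number of correlations that such a search requires is determined, up to a factor $p^{o(1)}$, for $p$ independent symmetric binary features with one interaction of order $k$, when the sample size $n$ is polynomially related to $p$. The lower bound covers all adaptive procedures that use products of bounded order, provided each correlation is recorded with a random error that is $n^{-o(1)}$ times its standard error. Without main effects the number is $\min(p^k,\,pn^{1-1/k})$. With equal main effects $\theta$ and response variance $\sigma^2$, the threshold for a budget of $O(p)$ correlations is $n\theta^2=2\sigma^2(1-1/k)\log\min(n,p)$. Unequal main effects are also treated. The bounds count correlations, not arithmetic operations.

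*Keywords:* Feature ranking, generalised correlation, heredity, lower bound, query complexity

## 1. Introduction

Ranking by correlation is a standard way to reduce dimension (Fan and Lv, 2008; Hall and Miller, 2009). Hall and Xue (2014) extend it to interactions while computing only $O(p)$ correlations. They multiply the top $\sqrt p$ features in pairs, rank again, and possibly repeat. Their theorem requires each interacting feature to have a marginal correlation of at least $n^{-a}$, for some $a<1/2$, and they leave open how the budget is best spent. Later two-stage methods have guarantees of their own (Hao and Zhang, 2014; Duan et al., 2022; Jonker et al., 2024), but these do not show what the best use of a given budget can achieve. Screening with squared features (Fan et al., 2016) dispenses with main effects, but is uninformative for features taking the values $\pm1$.

The closest lower bounds are for statistical queries, in which population means are reported with adversarial error $\tau$. A pure interaction of order $k$ then requires a number of queries of order at least $\tau^2p^k$ (Joshi et al., 2024). Such bounds need not hold for accurate averages over a single sample (Abbe et al., 2021), and an adversary can erase main effects that are comparable with sampling error. Brennan et al. (2021) determine when a *prespecified* set of sample covariances behaves like independent noise. Dagan and Shamir (2018) bound memory and communication. To our knowledge no tight bound is available for correlations that are chosen adaptively, are computed from the same data, and may greatly outnumber the observations.

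Such a bound is obtained here for symmetric binary features, products of bounded order and correlations recorded with a vanishing random error. For a pair with equal main effects, it shows that the $\sqrt p$ rule has the best possible threshold when $p\le n$, including the constant. When $p>n$, the factor $\log p$ in that threshold can be replaced by $\log n$, and no further improvement is possible. The gain comes from correlations with *irrelevant* products, which can reveal an interaction that is never itself examined.

## 2. Methodology

### 2.1. Scores and budgets

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i$ uniform on $\{-1,1\}^p$. For a set $S$ of indices put

$$X_{iS}=\prod_{j\in S}X_{ij},\qquad d_i=Y_i-\bar Y,\qquad c_S=\frac1n\sum_i d_iX_{iS}.$$

Every function of a binary variable is affine. Hence, apart from a factor common to all $S$, the generalised correlation of Hall and Xue (2014) is the absolute value of

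$$R_S=c_S\,(1-\bar X_S^2)^{-1/2}.\tag{1}$$

For class labels $Y_i=\pm1$, their logistic criterion is equivalent to the absolute value of

$$R_S=\operatorname{sign}(c_S)\,(2\hat I_S)^{1/2},\tag{2}$$

where $\hat I_S$ is the empirical mutual information of $Y_i$ and $X_{iS}$. Either definition may be used below, with $R_S=0$ for a constant product. The *score* of $S$ is

$$T_S=\sqrt n\,R_S+\delta g_S,\tag{3}$$

where the $g_S$ are independent $\mathrm N(0,1)$ variables, drawn once, and $\delta=\delta(n)\to0$. Thus the recording error is negligible beside the sampling error.

A *procedure of order $L$* requests scores of sets with $|S|\le L$, one at a time, and then outputs a set. Its choices may be randomised and may depend arbitrarily on earlier scores. Its *budget* is the maximum number of scores it requests. The Hall–Xue recursion, run on these scores for any fixed number of steps, has bounded order and budget $O(p)$.

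### 2.2. Selection through anchor features

#### 2.2.1. Step 1: Shortlisting single features

Rank the features by $|T_{\{j\}}|$. For $1\le l\le k$, let $I_l$ contain the top $p_l$ of them. A *candidate* is a tuple $(j_1,\ldots,j_k)$ of distinct indices with $j_l\in I_l$. If the budget allows, score every candidate and output the one with largest absolute score. This is *direct search*.

Otherwise, choose some *anchor* features at random, delete them from the shortlists, and proceed to Step 2.

#### 2.2.2. Step 2 for pairs: Linking two sets of anchors

Take disjoint anchor sets $B_1$ and $B_2$, of sizes $m_1$ and $m_2$. Output the candidate that maximises the absolute value of

$$\tilde c(j_1,j_2)=\frac{\sqrt n}{m_1m_2}\sum_{u\in B_1}\sum_{v\in B_2}T_{\{j_1,u\}}\,T_{\{u,v\}}\,T_{\{v,j_2\}}.\tag{4}$$

This takes at most $p_1m_1+m_1m_2+p_2m_2$ scores. The statistic is related to the four-cycle statistic of Brennan et al. (2021), with one edge left unobserved.

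#### 2.2.3. Step 2 for any order: Building noisy copies of features

Take $q-1$ anchors. Let $z_i\in\{-1,1\}^q$ consist of a leading 1 followed by the anchor values in observation $i$. For a fixed odd integer $D$, generate a random set $U$ by drawing $D$ of the $q$ coordinates with replacement and keeping the anchors drawn an odd number of times. Write $z_U$ for the product of the coordinates of $z$ in $U$, and set $T_\emptyset=g_\emptyset=0$.

(i) Let $H(z)$ be the average of $\sqrt n\,T_Uz_U$ over $nq^7$ draws of $U$, where $z$ ranges over sign vectors with leading entry 1. While $\max|H|>2/q$, record a maximiser $\hat z$ and the value $\hat d=H(\hat z)$, and subtract $\hat d\,(\hat z\cdot z/q)^D$ from $H(z)$. The recorded vectors will be shown to be among the $z_i$, so the records are written $(z_i,\hat d_i)$.

(ii) For each $l$, make $m_l$ fresh draws of $U$. For $j\in I_l$, let $V^l_{ij}$ be the average of $\sqrt n\,T_{U\cup\{j\}}\,z_{iU}$ over those draws. For every candidate compute

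$$\tilde c(j_1,\ldots,j_k)=\frac1n\sum_{i:\,|\hat d_i|\ge1/\log n}\hat d_i^{\,1-k}\prod_{l=1}^kV^l_{ij_l}.\tag{5}$$

(iii) Repeat (ii) independently $\lceil(\log p)^2\rceil$ times. Output the candidate whose median value of (5) is largest in absolute value.

Part (i) is a matching pursuit (Mallat and Zhang, 1993). The idea of recovering records from noisy summaries comes from work on privacy (Dinur and Nissim, 2003; Kasiviswanathan et al., 2010).

## 3. Theoretical properties

Fix $k\ge2$ and $\beta\ne0$. For an unknown set $A=\{a_1,\ldots,a_k\}$, assume that

$$E(Y_i\mid X_i)=\sum_{j=1}^k\theta_jX_{ia_j}+\beta X_{iA}.\tag{6}$$

Either $Y_i$ equals the right-hand side plus an independent error $\epsilon_i$, or $Y_i=\pm1$ is a class label. Condition (A.1), in Appendix A, admits normal, logistic and Laplace errors. For $k=2$ the regression model has the form of equation (8) of Hall and Xue (2014), with no other active feature.

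Let $\sigma^2=\lim EY_i^2$, and suppose that as $n\to\infty$,

$$\frac{\log n}{\log p}\to\gamma\in(0,\infty),\qquad \frac{n\theta_j^2}{2\sigma^2\log p}\to r_j,\qquad 0\le r_1\le\cdots\le r_k<1.\tag{7}$$

This is the scale used by Donoho and Jin (2004) for effects too small to survive a Bonferroni correction. Put $\ell_j=1-r_j$, $\Lambda_s=\ell_1+\cdots+\ell_s$ and

$$b^*=\min\Big\{\Lambda_k,\ \max_{1\le s\le k}\frac{\Lambda_s+(s-1)\gamma}{s}\Big\}.\tag{8}$$

**Theorem 1.** *Assume (6), (7) and (A.1), and let $\delta\to0$ with $\delta=n^{-o(1)}$. Let $(a_1,\ldots,a_k)$ be uniform over tuples of distinct indices. If $1\le b<b^*$ then, with probability converging to 1, a procedure of any fixed order with budget $O(p^b)$ neither scores nor outputs $A$. This holds even if the procedure is given $Y_1,\ldots,Y_n$ and all parameters other than the $a_j$.*

**Theorem 2.** *Assume (6), (7) and (A.1), and let $0\le\delta\to0$. If $b>b^*$, one of the procedures in section 2.2, tuned using $b$, $\gamma$ and the $r_j$, has fixed order, has budget at most $p+p^b$ for large $n$, and outputs $A$ with probability converging to 1. When $k=2$ it suffices to score the single features and then one batch of pairs.*

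The optimal budget is therefore $p^{\max(1,b^*)+o(1)}$. If all $r_j=0$ it equals $\min(p^k,pn^{1-1/k})\,p^{o(1)}$. In particular, main effects of size $n^{-1/2}$ do not reduce the exponent, so in this model the restriction $a<1/2$ of Hall and Xue cannot be relaxed to $a=1/2$.

Formula (8) has the following interpretation. Feature $a_j$ has rank about $p^{\ell_j}$, so direct search costs $p^{\Lambda_k}$. Alternatively, each feature in $I_j$ can be given $m_j=p^{b-\ell_j}$ scores. These produce a copy of its column with noise variance about $n/m_j$ per entry. The product of $k$ such copies is informative when $\prod_j(1+n/m_j)$ is small compared with $n$.

**Corollary 1.** *Under the conditions of Theorem 1, let*

$$\Psi=\sum_{j=1}^k\Big(1-\frac{r_j}{\min(1,\gamma)}\Big)_+.$$

*(a) If $\Psi<1$, a procedure of fixed order finds $A$ from $p+o(p)$ scores with probability converging to 1. If $\Psi>1$, every procedure of fixed order with budget $O(p)$ fails with probability converging to 1.*

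*(b) Let $k=2$. With probability converging to 1, the two-step $\sqrt p$ rule ranks $A$ first if $r_1>1/2$, and does not score $A$ if $r_1<1/2$.*

For a pair with $r_1>0$, the optimal threshold in (a) and the threshold in (b) are, respectively,

$$n(\theta_1^2+\theta_2^2)=2\sigma^2\log\min(n,p)\qquad\text{and}\qquad n\min(\theta_1^2,\theta_2^2)=\sigma^2\log p.$$

Theorem 1 is proved in Appendix B, and the other results in Appendix C.

## 4. Numerical illustrations

The table evaluates (8); it does not report simulations. A linear budget suffices when $b^*<1$.

| $k$ | $\gamma$ | $(r_1,\ldots,r_k)$ | Direct search, $\Lambda_k$ | $b^*$ |
|---|---|---|---|---|
| 2 | 1/2 | (0, 0) | 2 | 5/4 |
| 2 | 1 | (1/4, 1/4) | 3/2 | 5/4 |
| 2 | 1/3 | (1/4, 1/4) | 3/2 | 11/12 |
| 2 | 1 | (3/10, 9/10) | 4/5 | 4/5 |
| 3 | 1/2 | (0, 0, 0) | 3 | 4/3 |
| 4 | 1/2 | (2/5, 2/5, 2/5, 2/5) | 12/5 | 39/40 |

The $\sqrt p$ rule fails in each of the first four rows. In the first two, no other use of a linear budget succeeds. Anchors remove the difficulty in the third row, and unequal shortlists do so in the fourth.

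In the fifth row, substituting $\tau=n^{-1/2}$ into the statistical query bound would suggest that $p^{5/2}$ scores are needed. The true number is $p^{4/3+o(1)}$.

## 5. Limitations and discussions

First, cost is measured in scores. Direct search and (4) take polynomial time, although (4) may need more than $O(np)$ operations. Exhaustive maximisation in section 2.2.3 does not take polynomial time, and that procedure serves to show that Theorem 1 cannot be improved. Algorithms that manipulate the raw observations, such as those of Valiant (2015) and Thanei et al. (2018), are outside the scope of Theorem 1.

Secondly, Theorem 1 needs some limit on precision, and is false for $\delta=0$. In the regression model the response vector has a density, so almost surely (1) takes different values on all non-constant binary columns. A procedure that knows the responses could then decode the whole data matrix from $p$ exact scores.

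Thirdly, the results concern one interaction among independent symmetric binary features. The lower bound applies in the minimax sense to any class containing this model, but particular designs may be easier. Products of unbounded order, superpolynomial $p$ and the boundary case $b=b^*$ are not treated.

## Appendix A. Conditions for Theorems 1 and 2

It is assumed that:

> For class labels, $|\beta|<1$. For regression, the errors have a fixed distribution with mean zero, all moments finite, and a positive density $f$ such that $|\log f(u+v)-\log f(u)|\le C|v|(1+|u|)$ whenever $|v|\le1$. (A.1)

Write $U\prec V$, or $U=O_\prec(V)$, if for all $x,C>0$ we have $P(|U|>n^xV)\le n^{-C}$ for large $n$, uniformly in any indices. Polynomially many such bounds hold simultaneously. All sets $S$ below have bounded size. Note that $Y_i\prec1$, $g_S\prec1$ and $\theta:=\max_j|\theta_j|\prec n^{-1/2}$.

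Two standard inequalities are used.

- If $W_1,\ldots,W_n$ are independent and $\|W_i\|_h\le wn^{o(1)}$ for every fixed $h$, then $\sum_i(W_i-EW_i)\prec w\sqrt n$. This follows from the Marcinkiewicz–Zygmund and Markov inequalities.
- A polynomial $f$ of degree $L$ in independent symmetric signs and standard normal variables satisfies $\|f\|_h\le(h-1)^{L/2}\|f\|_2$ for $h\ge2$. This is hypercontractivity; see O'Donnell (2014).

*Scores.* If $x=|c_S|+|\bar Y|+|\bar X_S|$, then

$$|R_S|\ge|c_S|,\qquad R_S=c_S+O(x^3)\quad\text{as }x\to0.\tag{A.2}$$

This is immediate for (1). For (2), the frequency of cell $(u,v)\in\{-1,1\}^2$ differs from the product of its margins by $uvc_S/4$. Pinsker's inequality gives the first assertion. The second follows from the Taylor expansion

$$2\hat I_S=\frac{c_S^2}{(1-\bar Y^2)(1-\bar X_S^2)}+O\big(|c_S^3\bar Y\bar X_S|+c_S^4\big).$$

By (6), $E(Y_iX_{iS})$ equals $\theta_j$ for $S=\{a_j\}$, equals $\beta$ for $S=A$, and is otherwise zero. Hence $c_A\to\beta$ in probability, and for nonempty $S\ne A$,

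$$T_S-\delta g_S=\sqrt n\,c_S+O_\prec(n^{-1})=n^{-1/2}\sum_iY_iX_{iS}+O_\prec(n^{-1/2}),\qquad T_S\prec1.\tag{A.3}$$

*The model.* Since $X_{iA}^2=1$, we have $E(Y_i^2\mid X_i)=\sigma^2+O(\theta)$. Therefore

$$E(Y_i^2X_{iS})=O(\theta)\qquad(S\ne\emptyset).\tag{A.4}$$

For $G\subseteq\{1,\ldots,k\}$, write $a_G=\{a_j:j\in G\}$. If $\emptyset\ne G\subsetneq J\subseteq\{1,\ldots,k\}$, then

$$E\big(X_{ia_G}\mid Y_i,\ (X_{iu})_{u\notin a_J}\big)\prec n^{-1/2}.\tag{A.5}$$

Indeed, when all $\theta_j=0$, the conditional mass function of the features in $a_J$ depends only on their product, and the left-hand side vanishes. By (A.1), restoring the $\theta_j$ multiplies each conditional probability by $\exp[O\{\theta(1+|Y_i|)\}]$.

## Appendix B. Proof of Theorem 1

It may be assumed that $L\ge k$, that no score is requested twice, and that the procedure requests the score of the $k$-set that it outputs.

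### B.1. Quotas

The function $s\mapsto\Lambda_s+s(\gamma-b)$, for $0\le s\le k$, is maximised at $s=\#\{j:\ell_j+\gamma>b\}$. Fix this $s$ and put $J=\{1,\ldots,s\}$. Because $b<b^*$,

$$\Lambda_s+(s-1)\gamma>sb.\tag{B.1}$$

As $b\ge1\ge\ell_1$, this forces $s\ge2$. Moreover $\Lambda_s>b$. For $s=k$ this follows from $b<b^*$. For $s<k$ we have $b\ge\gamma$, and it follows from (B.1).

For a small $\nu>0$ and nonempty $G\subseteq J$, define

$$\ell_G=\sum_{j\in G}\ell_j,\qquad m_G=p^{\,b-\ell_G+2\nu},\qquad\mu_G=m_G/n.$$

There exist $\nu,\kappa>0$ such that, for large $n$,

$$\mu_G\le n^{-\kappa},\qquad\text{and}\qquad n\prod_{l=1}^h\mu_{G_l}\le n^{-\kappa}\ \text{ whenever }\bigcup_lG_l=J.\tag{B.2}$$

The first bound follows from the definition of $J$. For the second, shrinking or deleting a set $G_l$ increases the product, so it suffices to consider partitions of $J$ into $h$ blocks, where $1\le h\le s$. The limiting exponent of $p$ is then $\gamma+h(b-\gamma+2\nu)-\Lambda_s$. This is affine in $h$, and for small $\nu$ it is negative at both $h=1$ and $h=s$.

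The *type* of a set $S$ is $\{j\in J:a_j\in S\}$. Say that the run *halts*, without receiving an answer, as soon as it has requested more than $m_G$ sets of some nonempty type $G$. By (B.2), $m_J<1$, so a request for $A$ halts the run. It suffices to prove that $P(\text{halt})\to0$, where $P$ denotes the true model.

### B.2. A model without the interaction

Define a law $Q$, with independent observations, as follows. The response and the features outside $a_J$ have the same joint law as under $P$. Given these, the $X_{ia_j}$, $j\in J$, are independent with means $\tanh(\theta_jY_i/\sigma^2)$.

Let $Q_G$ be obtained by setting these means to zero for $j\in G$. Then

$$\log\frac{dQ}{dQ_G}=\sum_{j\in G}\sum_i\big\{\theta_jY_iX_{ia_j}/\sigma^2-\log\cosh(\theta_jY_i/\sigma^2)\big\}.$$

Under $Q$ this has mean $\{|G|-\ell_G+o(1)\}\log p$ and variance $O(\log p)$. Hence $dQ/dQ_G\le p^{|G|-\ell_G+\nu}$ with $Q$-probability converging to 1.

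Under $Q_G$, conditionally on $(a_j)_{j\notin G}$, the data are independent of $(a_j)_{j\in G}$. Let $N_G$ count the requests of the unhalted procedure that contain $a_G$. Each request does so with probability at most $\{L/(p-k)\}^{|G|}$, so $E_{Q_G}N_G=O(p^{b-|G|})$. Markov's inequality gives

$$Q(N_G>m_G)\le o(1)+p^{|G|-\ell_G+\nu}\,O(p^{b-|G|})/m_G=o(1).$$

Thus $Q(\text{halt})\to0$. It remains to show that $P(\text{halt})-Q(\text{halt})\to0$, uniformly in $(a_1,\ldots,a_k)$, which is now held fixed.

### B.3. Interpolation

For sets of nonempty type, replace $T_S$ by

$$n^{-1/2}\sum_iY_iX_{iS}+\delta g_S.\tag{B.3}$$

No set of type $J$ is answered. For the other nonempty types, $\bar Y$, $\bar X_S$ and $c_S$ are $O_\prec(n^{-1/2})$ under both $P$ and $Q$. By (A.2), each score changes by $O_\prec(n^{-1/2})$. Given the data, the Kullback–Leibler divergence between the two halted runs is therefore $O_\prec(\delta^{-2}\sum_G\mu_G)=O_\prec(n^{-\kappa})$. By Pinsker's inequality, the replacement changes both halting probabilities by $o(1)$. From now on (B.3) is used.

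Let $P_\lambda$ make the observations independent, each with law $\lambda P+(1-\lambda)Q$. They will be perturbed one at a time, as in Lindeberg's method (see Chatterjee, 2006).

For $\xi\in\{-1,1\}^J$, consider the probability that $(X_{ia_j})_{j\in J}=\xi$, given the rest of observation $i$. Let $\Delta_i(\xi)$ be its value under $P$ minus its value under $Q$. Put $\xi_G=\prod_{j\in G}\xi_j$ and $\hat\Delta_i(G)=\sum_\xi\Delta_i(\xi)\xi_G$. By (A.5) and the definition of $Q$,

$$\sum_\xi|\Delta_i(\xi)|\le2,\qquad\hat\Delta_i(\emptyset)=0,\qquad\hat\Delta_i(G)\prec n^{-1/2}\quad(G\ne J).\tag{B.4}$$

Let $S_t$ be the $t$th answered set, $G_t$ its type and $g_t=g_{S_t}$. After the run ends, pad it to a deterministic polynomial length with dummy requests of empty type. Let $\mathcal F_t$ be generated by the data, the procedure's random seed and $g_1,\ldots,g_t$. Then $S_t$ is $\mathcal F_{t-1}$-measurable, and $g_t$ is $\mathrm N(0,1)$ given $\mathcal F_{t-1}$.

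Replacing $(X_{ia_j})_{j\in J}$ by $\xi$ shifts the mean of the $t$th answer by $\delta\alpha_t$, where

$$\alpha_t=\frac{Y_i\,X_{i,S_t\setminus a_J}\,(\xi_{G_t}-X_{ia_{G_t}})}{\delta\sqrt n}\prec n^{-1/2}.$$

This is zero when $G_t=\emptyset$. The likelihood ratio of the altered run with respect to the original is

$$Z_i(\xi)=\prod_t\exp(\alpha_tg_t-\alpha_t^2/2).$$

Differentiating the product measure $P_\lambda$ gives

$$\frac{d}{d\lambda}P_\lambda(\text{halt})=E_\lambda\big(1_{\text{halt}}\,W\big),\qquad W=\sum_i\sum_\xi\Delta_i(\xi)Z_i(\xi).\tag{B.5}$$

Let $\mathcal E$ be the event $\max_i|Y_i|\le n^{\kappa/4}$. On $\mathcal E$, (B.2) gives $\sum_t\alpha_t^2\le1$ for large $n$. Given $\mathcal F_0$, every partial product of $Z_i(\xi)$ then has $x$th moment at most $e^{x^2/2}$, for $x\ge1$. So the partial products are $O_\prec(1)$, and $E_\lambda(W^21_{\mathcal E})=O(n^2)$. Also $E_\lambda(|W|1_{\mathcal E^c})\le2nP_\lambda(\mathcal E^c)\to0$, because each $Z_i(\xi)$ has conditional mean 1. By the Cauchy–Schwarz inequality, it now suffices to prove that, uniformly in $\lambda$,

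$$W\prec n^{-\kappa/4}.\tag{B.6}$$

### B.4. A bound for adaptive sums

**Lemma 1.** *Let $h$ be fixed. Let $S_t$ be predictable, with polynomially many times $t$ and polynomially many possible values. Let $K$ be an $\mathcal F_0$-measurable function of $h$ such values. For $l\le h$, let $\zeta_{lt}$ be martingale differences, square integrable given $\mathcal F_0$, and put $v_{lt}=\zeta_{lt}^2+E(\zeta_{lt}^2\mid\mathcal F_{t-1})$. If $K$ and $v_{lt}$ are $O_\prec(n^C)$ for some $C$, then for every $C'>0$,*

$$\Big\{\sum_{t_1<\cdots<t_h}K(S_{t_1},\ldots,S_{t_h})\prod_l\zeta_{lt_l}\Big\}^2\prec\sum_{t_1<\cdots<t_h}K(S_{t_1},\ldots,S_{t_h})^2\prod_lv_{lt_l}+n^{-C'}.$$

*Proof.* Let $M$ be a square-integrable martingale started at zero, and let $V$ be the sum of its quadratic variation and its predictable quadratic variation. Theorem 2.1 of Bercu and Touati (2008) states that

$$P(|M|\ge x,\ V\le y)\le2e^{-x^2/(2y)}.$$

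Apply this given $\mathcal F_0$, with $y=2^j$ for the integers $|j|\le n$ and $x=\sqrt y\log n$. It follows that $M^2\prec V+2^{-n}$ whenever $V$ is $O_\prec$ of a power of $n$. This proves the case $h=1$.

For larger $h$, write the sum as $\sum_tM_{t-1}(S_t)\zeta_{ht}$, where $M_{t-1}(S)$ is a sum of order $h-1$ whose last kernel argument is fixed at $S$. The induction hypothesis holds simultaneously for all $t$ and $S$, and hence for $S=S_t$. Now apply the preceding bound with $V=\sum_tM_{t-1}(S_t)^2v_{ht}$. ∎

### B.5. Proof of (B.6)

Write $\exp(\alpha_tg_t-\alpha_t^2/2)=1+e_t$ and $e_t=\alpha_tg_t+e'_t$. Both $e_t$ and $e'_t$ are martingale differences, and both vanish for the empty type. Their conditional variances are $e^{\alpha_t^2}-1$ and $e^{\alpha_t^2}-1-\alpha_t^2$. The quantities $v$ in Lemma 1 are therefore $O_\prec(n^{-1})$ for $e_t$ and $\alpha_tg_t$, and $O_\prec(n^{-2})$ for $e'_t$.

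For any fixed $h_0$,

$$Z_i(\xi)=1+\sum_{h=1}^{h_0-1}\ \sum_{t_1<\cdots<t_h}\prod_le_{t_l}+\sum_{t_1<\cdots<t_{h_0}}\Big\{\prod_{t<t_1}(1+e_t)\Big\}\prod_le_{t_l}.$$

The constant contributes nothing to $W$, by (B.4). In the last sum, absorb the partial product into the first martingale difference. Lemma 1 and (B.2) show that this sum is $O_\prec(n^{-\kappa h_0/2})$. Its contribution to $W$ is negligible if $h_0$ is large enough.

Split the other terms according to $h$, the types $G^1,\ldots,G^h$ at times $t_1,\ldots,t_h$, and the choice of $\alpha g$ or $e'$ in each position. There are boundedly many pieces, and every $G^l$ is a nonempty proper subset of $J$. For one piece, put $\mu=\prod_l\mu_{G^l}$. Put $\omega=1$ if the types cover $J$, and $\omega=n^{-1/2}$ otherwise. In both cases (B.2) gives

$$\omega^2n\mu\le n^{-\kappa},\qquad\mu\le n^{-\kappa}.\tag{B.7}$$

If $\phi(\xi)$ depends only on the coordinates in $\bigcup_lG^l$, then expanding it in the products $\xi_G$ and using (B.4) gives

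$$\sum_\xi\Delta_i(\xi)\phi(\xi)\prec\omega\max_\xi|\phi(\xi)|.\tag{B.8}$$

*Pieces with a factor $e'$.* At most $m_G$ times have type $G$. For each $i$ and $\xi$, Lemma 1 therefore bounds the sum over times by $O_\prec(n^{-1/2}\mu^{1/2})$. By (B.8) and (B.7), the contribution to $W$ is $O_\prec(\omega\sqrt{n\mu})=O_\prec(n^{-\kappa/2})$.

*Pieces with no factor $e'$.* Here the sum over $i$ is taken first. The contribution is

$$(\delta\sqrt n)^{-h}\sum_{t_1<\cdots<t_h}K(S_{t_1},\ldots,S_{t_h})\prod_lg_{t_l}1(G_{t_l}=G^l),\tag{B.9}$$

where, for sets $S^l$ of types $G^l$,

$$K(S^1,\ldots,S^h)=\sum_iY_i^h\prod_lX_{i,S^l\setminus a_J}\sum_\xi\Delta_i(\xi)\prod_l\big(\xi_{G^l}-X_{ia_{G^l}}\big).$$

The summands are independent. The inner sum over $\xi$ is bounded and is $O_\prec(\omega)$, and $Y_i$ has bounded moments of every order. Hence

$$K-EK\prec\omega\sqrt n,\qquad EK\prec\omega n.$$

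Call a tuple *balanced* if every index outside $A$ belongs to an even number of its sets. Features outside $A$ are independent symmetric signs, so $EK=0$ unless the tuple is balanced.

Among the answered sets, the number of balanced tuples is

$$O\Big\{\Big(\prod_lm_{G^l}\Big)^{1/2}\Big\}=O\{(n^h\mu)^{1/2}\}.\tag{B.10}$$

To see this, fix the run, let $x$ be a uniform sign vector, and put $f_l(x)=\sum x_{S\setminus A}$, summed over the answered sets of type $G^l$. These sets are distinct, so each monomial occurs at most $2^k$ times, and $\|f_l\|_2^2\le2^km_{G^l}$. The number of balanced tuples equals $E_x\prod_lf_l\le\prod_l\|f_l\|_h$. Each $f_l$ has degree at most $L$, so hypercontractivity gives (B.10).

By Lemma 1, (B.9) is therefore

$$O_\prec\big(\omega\sqrt{n\mu}+n^{-h/4}\mu^{1/4}\max|EK|\big).\tag{B.11}$$

The first term is at most $n^{-\kappa/2}$. For the second there are three cases.

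*Case $h\ge3$.* The term is $O_\prec(\omega n^{1/4}\mu^{1/4})$. This is $O_\prec(n^{-\kappa/4})$ by (B.7), since $\omega\le1$.

*Case $h=2$.* The inner sum over $\xi$ equals $\hat\Delta_i(G^1\triangle G^2)+O_\prec(n^{-1/2})$, because neither type is $J$. If $G^1\triangle G^2\ne J$, then $EK\prec\sqrt n$ by (B.4). Otherwise,

$$EK=n(E_P-E_Q)\big(Y_1^2X_{1,S^1\triangle S^2}\big)+O_\prec(\sqrt n).$$

The expectation under $P$ is $O(\theta)$ by (A.4). So is that under $Q$, since $S^1\triangle S^2$ meets $a_J$. Again $EK\prec\sqrt n$, and the term is $O_\prec(\mu^{1/4})$.

*Case $h=1$.* Here $EK=n(E_P-E_Q)(Y_1X_{1S})$, with $S\ne A$. If $S=\{a_j\}$, the difference of expectations is

$$\theta_j-E\{Y_1\tanh(\theta_jY_1/\sigma^2)\}=O(\theta^3).$$

For every other $S$ the expectation under $P$ is zero. That under $Q$ is $O(\theta^2)$ if the type has at least two elements. If the type is $\{j\}$, it is

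$$\theta_j\sigma^{-2}E_P\big(Y_1^2X_{1,S\setminus\{a_j\}}\big)+O(\theta^3)=O(\theta^2),$$

by (A.4). Thus $EK\prec1$, and the term is $O_\prec(\mu^{1/4})$.

Every piece is $O_\prec(n^{-\kappa/4})$. This proves (B.6). Integrating (B.5) over $\lambda$ completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1. Ranks and direct search

**Lemma 2.** *The rank of $a_j$ in Step 1 is $p^{\ell_j+o_P(1)}$.*

*Proof.* By (A.3), the scores of single features may be replaced by $N_u=n^{-1/2}\sum_iY_iX_{iu}+\delta g_{\{u\}}$. Then

$$|N_{a_j}|=\sigma\sqrt{2r_j\log p}+o_P(\sqrt{\log p}).$$

Given the responses, the $N_u$ with $u\notin A$ are independent and identically distributed. Expanding $\log\cosh$ gives, locally uniformly in $x$,

$$\log E\{\exp(x\sqrt{\log p}\,N_u)\mid Y_1,\ldots,Y_n\}=\{\sigma^2x^2/2+o_P(1)\}\log p.$$

By the Gärtner–Ellis theorem, the conditional probability that $|N_u|>\sigma\sqrt{2r\log p}$ is $p^{-r+o_P(1)}$. For fixed $0<r<1$, the binomial number of exceedances is therefore $p^{1-r+o_P(1)}$. Let $r$ approach $r_j$ from either side, using the trivial upper bound $p$ if $r_j=0$. ∎

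Take $p_l=\min(p,\lceil p^{\ell_l+\nu}\rceil)$ for a small $\nu>0$. With probability converging to 1, $(a_1,\ldots,a_k)$ is a candidate. If $b>\Lambda_k$, direct search uses $o(p^b)$ further scores for small $\nu$. It succeeds because $|T_A|\ge\sqrt n\{|\beta|-o_P(1)\}$, by (A.2), while all other scores are $O_\prec(1)$.

Suppose from now on that $b^*<b\le\Lambda_k$. Then $sb>\Lambda_s+(s-1)\gamma$ for every $1\le s\le k$. Taking $s=1$, taking $s=k$, and maximising over $s$ give, respectively,

$$b>\ell_1,\qquad b>\gamma,\qquad\sum_l(\gamma+\ell_l-b)_+<\gamma.$$

Put $m_l=\lceil p^{b-\ell_l-2\nu}\rceil$. For small $\nu$ and some $\kappa>0$,

$$p_lm_l=O(p^{b-\nu}),\qquad m_l\ge n^\kappa,\qquad n^{-1}\prod_l(1+n/m_l)\le n^{-\kappa}.\tag{C.1}$$

Both versions of Step 2 will use $o(p)$ anchors, which avoid $A$ with probability converging to 1. Condition on such a choice.

### C.2. Pairs

Let $k=2$. Since $b\le\ell_1+\ell_2$, we have $m_l=o(p)$ and $m_1m_2=o(p^b)$, so the budget is respected.

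By (A.3), replacing each $T_S$ in (4) by $T'_S=\sqrt n\,c_S+\delta g_S$ changes (4) by $O_\prec(n^{-1/2})$. Fix any two non-anchors $j_1,j_2$, and condition on their columns and on the responses. Averaging a summand over column $u$ and the recording errors involving $u$ gives

$$T'_{\{v,j_2\}}\;n^{-1}\sum_id_i^2X_{ij_1}X_{iv}.$$

This has mean $n^{-3/2}\sum_id_i^3X_{ij_1}X_{ij_2}$ and second moment $O_\prec(n^{-1})$. The same holds with the roles of $u$ and $v$ exchanged. Each summand has second moment $O_\prec(1)$, and summands sharing neither anchor are independent. Thus (4) has conditional mean $n^{-1}\sum_id_i^3X_{ij_1}X_{ij_2}$ and conditional variance

$$O_\prec\Big(\frac n{m_1m_2}+\frac1{m_1}+\frac1{m_2}\Big)=O_\prec(n^{-\kappa}).$$

It is a polynomial of degree at most four in the remaining variables. Hypercontractivity and a union bound show that, uniformly over pairs,

$$\tilde c(j_1,j_2)=E(Y_1^3X_{1j_1}X_{1j_2})+o_P(1).$$

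The expectation is zero unless $\{j_1,j_2\}=A$. In that case it converges to $\beta$ for class labels, and to $\beta^3+3\beta\operatorname{var}(\epsilon_1)$ for regression. Both limits are nonzero, so $A$ is selected.

### C.3. Interactions of any order

Take $q=\lceil p^\nu\rceil$, reducing $\nu$ so that $q=o(p)$, $nq^7=o(p^b)$ and $q^3\le\sqrt n$. Take $D=2M+1$, with $M$ fixed and $q^M\ge n^6$. The procedure has order $D+1$ and, by (C.1), respects the budget.

Put $\rho(z,z')=z\cdot z'/q$, so that $E_U(z_Uz'_U)=\rho(z,z')^D$. By Hoeffding's inequality, with probability converging to 1, $|\rho(z_i,z_{i'})|\le q^{-1/3}$ for all $i\ne i'$. The matrices with entries $\rho(z_i,z_{i'})^M$ and $\rho(z_i,z_{i'})^D$ then have absolute off-diagonal row sums at most $1/n$. The first is the Gram matrix of the unit vectors $(z_i/\sqrt q)^{\otimes M}$. Hence, for every $z$,

$$\sum_i\rho(z_i,z)^{2M}\le1+1/n.\tag{C.2}$$

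For a non-anchor $j$, let $F_j(z)=\sqrt n\,E_U(T_{U\cup\{j\}}z_U)$. Define $F_0$ in the same way from $T_U$, with $X_{i0}=1$. Then

$$\max_{j,z}\Big|F_j(z)-\sum_id_iX_{ij}\,\rho(z_i,z)^D\Big|\prec n^{-1/2}.\tag{C.3}$$

Indeed, the term $\sqrt n\,c_S$ in (A.3) gives the displayed sum, and the remainder contributes $O_\prec(n^{-1/2})$. The recording errors contribute a normal variable with variance at most $n\max_SP(U=S)$. For a uniform $z$ with leading entry 1,

$$P(U=S)=E_z\{\rho(\mathbf 1,z)^Dz_S\}\le E_z|\rho(\mathbf 1,z)|^D=O(q^{-D/2}).$$

The variance is thus $O(n^{-5})$. A union bound over at most $p2^q$ pairs $(j,z)$ proves (C.3).

*Part (i).* Given the data and recording errors, Hoeffding's inequality and a union bound over $z$ give $\max_z|H(z)-F_0(z)|\prec q^{-3}$ for the initial $H$. Put $e=q^{-5/2}$. With probability converging to 1, initially

$$\max_z\Big|H(z)-\sum_id'_i\,\rho(z_i,z)^D\Big|\le e,\qquad d^*:=\max_i|d'_i|\le\sqrt n,\tag{C.4}$$

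with $d'_i=d_i$.

Whenever (C.4) holds, $|H(z_i)-d'_i|\le2e$. If $z$ is not one of the $z_i$, then $|\rho(z_i,z)|\le1-2/q$ for all $i$, since the leading entries agree. For such $z$, (C.2) gives

$$|H(z)|\le(1-2/q)d^*+2e.$$

If $\max|H|>2/q$, then $d^*\ge1/q$ and $2d^*/q>4e$. The maximiser must therefore be some $z_i$. The subtraction preserves (C.4) and leaves $|d'_i|\le2e$, so this $z_i$ is not selected again. After at most $n$ subtractions the loop ends. Setting $\hat d_i=0$ for unrecorded observations, we obtain

$$\max_i|\hat d_i-d_i|\le3/q.\tag{C.5}$$

*Parts (ii) and (iii).* Condition on the data, the recording errors and part (i). For a candidate with index set $S$, the vectors $V^l=(V^l_{ij_l})_i$ are independent. By (C.3), their means have entries $d_iX_{ij_l}+O_\prec(n^{-1/2})$.

Let $T^*\prec1$ be the largest of the $|T_{U\cup\{j\}}|$. For any vector $x$,

$$\operatorname{var}(x\cdot V^l)\le\frac{nT^{*2}}{m_l}\sum_{i,i'}x_ix_{i'}\rho(z_i,z_{i'})^D\le\frac{2nT^{*2}}{m_l}\|x\|^2.\tag{C.6}$$

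By (C.5), the observations omitted from (5) have $|d_i|\le2/\log n$, and those retained have $d_i/\hat d_i=1+O(q^{-1}\log n)$. The conditional mean of (5) is therefore $c_S+o_P(1)$, uniformly over candidates.

To bound the variance, write each $V^l$ as its mean plus a centred vector, and expand the product. Terms using different sets of centred vectors are uncorrelated. The entrywise product of independent centred vectors has a covariance matrix that is a principal submatrix of the Kronecker product of their covariance matrices. Its norm is thus at most the product of their norms. The weights and means are $O_\prec(1)$, so (C.6) and (C.1) give

$$\operatorname{var}(\tilde c)\prec n^{-1}\prod_l(1+n/m_l)\le n^{-\kappa}.$$

On an event of probability converging to 1, Chebyshev's inequality shows that each repetition is within $|\beta|/4$ of its mean with conditional probability at least $3/4$. The median then fails to be so with probability at most $\exp\{-(\log p)^2/8\}$. There are at most $p^k$ candidates, $c_A\to\beta$ in probability, and $c_S\prec n^{-1/2}$ for $S\ne A$. Hence $A$ is selected with probability converging to 1. This proves Theorem 2. ∎

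### C.4. Proof of Corollary 1

Put $\psi(x)=\sum_j(1-r_j/x)_+$, which is nondecreasing in $x$. The first term in (8) equals $\psi(1)$. Also

$$\max_{0\le s\le k}\{\Lambda_s+s(\gamma-1)\}=\gamma\,\psi(\gamma),$$

so the second term in (8) is below or above 1 according as $\psi(\gamma)$ is. Since $\Psi=\min\{\psi(1),\psi(\gamma)\}$, the quantities $b^*-1$ and $\Psi-1$ have the same sign. Part (a) follows from Theorems 1 and 2.

By Lemma 2, with probability converging to 1, both features are among the top $\sqrt p$ if $r_1>1/2$, whereas $a_1$ is not if $r_1<1/2$. In the first case $A$ is ranked first, as in direct search. This proves part (b). ∎
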